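# Maximizing a Monotone Submodular Function Minus Modular Costs: A Tight Guarantee Beyond the Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *unconstrained submodular maximization with modular costs (USM-MC)*, the input is a non-negative, monotone, submodular function $f$ on a set $V$ whose elements have positive costs. The goal is a set $S$ of maximum profit $f(S)-c(S)$. Jin et al. showed that ROI-Greedy falls short of the optimal solution $S^*$ by at most $c(S^*)\ln\frac{f(S^*)}{c(S^*)}$.

This paper gives ROI-Ranking, a randomized algorithm with the same $O(|V|^2)$ query bound, whose expected loss is at most $D(1-e^{-L/D})$. Here $L$ is at most the logarithmic term above, and $D$ is the amount by which the profit of $V$ falls below the optimum. In expectation, this strictly improves the guarantee of ROI-Greedy on every instance where the empty set is not optimal. We also determine the best guarantee that can be stated as a continuous function of $f(S^*)$, $c(S^*)$, $f(V)$ and $c(V)$. ROI-Ranking attains it when $D\ge c(S^*)$, randomized Double-Greedy attains it otherwise, and exceeding it requires exponentially many value queries.

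## 1 INTRODUCTION

A set function $f$ on a finite set $V$ is *submodular* if the gain from adding a new element can only shrink as the set receiving it grows. We consider the following setting:

- the utility $f$ is non-negative, monotone and submodular;
- the cost $c(S)$ is a sum of positive element costs;
- the objective is the *profit* $h(S)=f(S)-c(S)$, and every $S\subseteq V$ is feasible.

Following Jin et al. [12], we call this problem USM-MC. Its standard application is viral marketing, where $f(S)$ is the revenue of a campaign started by the users in $S$, and $c(S)$ is the price of recruiting them.

**Motivation.** Let $S^*$ be an optimal solution, and put $P=h(S^*)$ and $r=f(S^*)/c(S^*)$. Two incomparable guarantees are known. ROI-Greedy [12] loses at most $c(S^*)\ln r$ relative to $P$. Randomized Double-Greedy [4, 15] loses at most $PD/(P+D)$ in expectation, where $D=P-h(V)$.

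The first bound uses the monotonicity of $f$ and ignores $h(V)$. It is tight among guarantees that depend only on $f(S^*)$ and $c(S^*)$ [2, 12]. The second uses $h(V)$ and ignores monotonicity. We ask what can be achieved by using both.

**Contributions.** We present ROI-Ranking, whose output $S^\circ$ satisfies

$$\mathbb E[h(S^\circ)]\ \ge\ P-D\left(1-e^{-L/D}\right). \tag{1}$$

The quantity $L$, defined in Eq. (2), never exceeds $c(S^*)\ln r$. When $L$ and $D$ are positive, the loss in Eq. (1) is strictly smaller than each of them. The full logarithmic loss is therefore necessary only in the limit $D\to\infty$.

ROI-Ranking multiplies each element's return on investment by a uniform random number, drawn once at the start. It then runs the greedy rule among the elements that are still profitable. Such perturbations come from online matching [1, 13], and so does the device of comparing a run with the run that omits one element [6]. The main new step is an accounting that compares the algorithm with $S^*$ and $V$ together. It involves marginal gains on top of $S^*$, which the algorithm never observes.

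Our results are as follows.

- We prove Eq. (1) for every instance of USM-MC (Theorem 1). Unless $\emptyset$ is optimal, its right side is strictly larger than both the guarantee of [12] and the element-wise guarantee of Feige et al. [7]. The expected profit can exceed the actual profit of ROI-Greedy by an arbitrarily large factor.
- When $f(V)\ge c(V)$ and $r>1$, we obtain the approximation ratio $r^{-1/(r-1)}$ in expectation (Corollary 2). It exceeds the $1/2$ of Double-Greedy for all $r>2$.
- In the value-oracle model, we determine the optimal guarantee in terms of $f(S^*),c(S^*),f(V),c(V)$ (Theorem 2). We also show that Eq. (1) is tight in its finer dependence on $L$, once $D$ exceeds an explicit threshold (Theorem 3).

**Table 1: Frequently used notations.**

| Notation | Description |
|---|---|
| $\Delta(u\mid S)$ | $f(S\cup\{u\})-f(S)$ |
| $h(S)$ | the profit $f(S)-c(S)$ |
| $S^*$, $S^\circ$ | an optimal solution; the output of ROI-Ranking |
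| $P$, $r$ | $h(S^*)$; $f(S^*)/c(S^*)$ |
| $D$ | $P-h(V)$ |
| $\mathrm{OPT}(\rho)$ | the optimal profit when all costs are multiplied by $\rho$ |
| $L$ | the weighted average of $P-\mathrm{OPT}(\rho)$ in Eq. (2) |

## 2 UNCONSTRAINED SUBMODULAR MAXIMIZATION WITH MODULAR COSTS

### 2.1 Problem Definition and Notations

Let $|V|=n$. The function $f:2^V\to\mathbb R_{\ge0}$ satisfies $\Delta(u\mid A)\ge\Delta(u\mid B)\ge0$ whenever $A\subseteq B$, and is accessed through value queries. The costs $c_u>0$ are given, and $c(S)=\sum_{u\in S}c_u$. We write $z^+=\max\{z,0\}$. Define

$$\mathrm{OPT}(\rho)=\max_{S\subseteq V}\big(f(S)-\rho\,c(S)\big),\qquad L=\int_1^\infty\frac{P-\mathrm{OPT}(\rho)}{\rho^2}\,d\rho. \tag{2}$$

We have $L\ge 0$. Since $\mathrm{OPT}(\rho)=f(\emptyset)$ for large $\rho$, we have $L>0$ whenever $\emptyset$ is not optimal. The loss in Eq. (1) is

$$\Lambda(L,D)=D\left(1-e^{-L/D}\right)=\int_0^L e^{-s/D}\,ds,$$

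with the convention $\Lambda(L,0)=0$. It is non-decreasing in both arguments, and $\Lambda(L,D)<L$ whenever $L>0$.

For $m\ge 0$ and $\kappa>0$, let

$$\varphi(m,\kappa)=\int_1^\infty\frac{(m-\rho\kappa)^+}{\rho^2}\,d\rho.$$

This equals $m-\kappa-\kappa\ln(m/\kappa)$ if $m\ge\kappa$, and $0$ otherwise.

### 2.2 State of the Art

**Distorted-Greedy [10].** This method discounts the marginal gains of early iterations. It guarantees profit $(1-1/e)f(S^*)-c(S^*)$.

**Double-Greedy [4].** This method grows one set from $\emptyset$ and shrinks another from $V$ until they meet. Its randomized version returns a set $S$ with

$$\mathbb E[h(S)]\ \ge\ \frac{P^2}{P+D}\qquad\text{when }P+D>0. \tag{3}$$

This is a form of Qi's weighted analysis [15, Theorem 6.2]. The appendix includes the short argument for completeness.

**ROI-Greedy [12].** This method inserts an element maximizing $\Delta(u\mid S)/c_u$ for as long as that ratio exceeds 1. The main theorem of [12] bounds its profit from below by $\varphi(f(T),c(T))$ for every $T$ with $f(T)\ge c(T)>0$.

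Feige et al. [7] had studied the same rule under the name *greedy-rate*, with a benchmark that credits each element separately. In our notation their benchmark is $\sum_{u\in T}\varphi(m_u,c_u)$, where $m_u$ is the marginal gain of $u$ along an ordering of $T$.

No better analysis of ROI-Greedy can yield Eq. (1), as the next example shows.

**Example 1.** Fix $r>1$ and a large integer $k$. Elements are strips of the unit square, each of cost $1/k$, and $f$ is $r$ times the covered area. There are $k$ disjoint columns of width $1/k$. There are also $\ell$ disjoint rows, the $j$-th of height $\frac1k(1-\frac1k)^{j-1}$, where $\ell$ is the least integer with $r(1-\frac1k)^\ell\le1$.

Since $f(S)\le r\min\{1,c(S)\}$, the columns form an optimal solution. Hence $P=r-1$, and $D=\ell/k\to\ln r$ as $k\to\infty$.

After the first $j<\ell$ rows are chosen, row $j+1$ has the same gain as each column. If ties favor rows, ROI-Greedy takes all rows and stops. Its profit tends to $r-1-\ln r\le(r-1)^2/2$. □

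## 3 ROI-Ranking

Section 3.1 states the algorithm and its guarantee, Section 3.2 proves the guarantee, and Section 3.3 gives matching lower bounds. Proofs omitted here appear in the appendix.

### 3.1 Our Algorithm

**Algorithm 1: ROI-Ranking**

**Input:** $V$, $f$, $c$. **Output:** $S^\circ$.

1. Draw $U_u$ uniformly from $(0,1)$, independently for each $u\in V$. Set $S\leftarrow\emptyset$.
2. While some $u$ has $\Delta(u\mid S)>c_u$, insert into $S$ such an element with the largest *score* $U_u\cdot\Delta(u\mid S)/c_u$. Break ties by a fixed order.
3. Return $S^\circ\leftarrow S$.

The perturbation affects only the order of insertion, so every insertion raises the true profit. The algorithm has no parameters and makes $O(n^2)$ value queries.

**Theorem 1.** *On every instance of USM-MC, the output of Algorithm 1 satisfies*

$$\mathbb E[h(S^\circ)]\ \ge\ P-\Lambda(L,D).$$

The following lemma relates $L$ to the earlier benchmarks.

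**Lemma 1.** *For every nonempty $T\subseteq V$ and every ordering of $T$,*

$$P-L\ \ge\ \varphi(f(T),c(T))\qquad\text{and}\qquad P-L\ \ge\ \sum_{u\in T}\varphi(m_u,c_u).$$

Taking $T=S^*$ gives $L\le c(S^*)\ln r$. If $f(V)\ge c(V)$, then also $D\le P$. The monotonicity of $\Lambda$ now yields two corollaries.

**Corollary 1.** *If $c(S^*)>0$ and $D>0$, then $\mathbb E[h(S^\circ)]\ge P-D\left(1-r^{-c(S^*)/D}\right)$.*

**Corollary 2.** *If $f(V)\ge c(V)$ and $f(S^*)>c(S^*)>0$, then $\mathbb E[h(S^\circ)]\ge r^{-1/(r-1)}P$.*

**Comparison of Approximation Guarantees.** If $\emptyset$ is not optimal, then $\Lambda(L,D)<L$. By Lemma 1, the bound of Theorem 1 is then strictly larger than those of [12] and [7], for every comparison set $T$.

If $D>c(S^*)>0$ and $P>0$, Bernoulli's inequality gives $r^{c(S^*)/D}<1+P/D$. In that case Corollary 1 is also strictly stronger than Eq. (3). Table 2 gives sample values.

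On Example 1, the bound of Corollary 1 tends to $r-1-(1-1/e)\ln r\ge(r-1)/e$. This is at least $\frac{2}{e(r-1)}$ times the limiting profit of ROI-Greedy, a factor that is unbounded as $r\to1$.

**Table 2: Guaranteed profit when $c(S^*)=1$.**

| $r$ | $D$ | Distorted-Greedy | Double-Greedy | ROI-Greedy | ROI-Ranking |
|---|---|---|---|---|---|
| 1.5 | 2 | −0.052 | 0.100 | 0.095 | **0.133** |
| 2 | 2 | 0.264 | 0.333 | 0.307 | **0.414** |
| 4 | 3 | 1.528 | 1.500 | 1.614 | **1.890** |
| 10 | 3 | 5.321 | 6.750 | 6.697 | **7.392** |

**Remark.** Theorem 1 holds in expectation, whereas the bound of [12] is deterministic. Returning the better of the two outputs retains both guarantees. Also, since $P-h(S^\circ)\ge0$, Markov's inequality applies. For $\epsilon,\delta\in(0,1/2)$, the best of $O(\epsilon^{-1}\log\delta^{-1})$ independent runs loses at most $(1+\epsilon)\Lambda(L,D)$ with probability at least $1-\delta$.

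### 3.2 Proof of Theorem 1

Fix $\theta\in(0,1)$, and let

$$\lambda=\int_\theta^1\ln\tfrac1t\,dt=1-\theta+\theta\ln\theta.$$

We will show that

$$\mathbb E[h(S^\circ)]\ \ge\ \theta\,(P-L)+\theta\ln\tfrac1\theta\cdot P+\lambda\,h(V)\ =\ P-\theta L-\lambda D. \tag{4}$$

If $L,D>0$, the choice $\theta=e^{-L/D}$ gives $\theta L+\lambda D=\Lambda(L,D)$, which proves the theorem. If $L=0$, let $\theta\to1$. If $D=0$, let $\theta\to0$.

**Insertion times.** If $u$ is inserted with score $\sigma$, define its *time* as $t_u=\theta/\sigma$. Set $t_u=\infty$ if $u$ is never inserted. By submodularity, the scores of successive insertions do not increase. Hence $S_t=\{u:t_u<t\}$ is a prefix of the run, and $h(S^\circ)\ge h(S_1)$.

Let $g_u$ be the marginal gain of $u$ when it is inserted. Then $t_ug_u=\theta c_u/U_u$, and

$$\int_0^1f(S_t)\,dt=f(\emptyset)+\sum_{u:\,t_u<1}(1-t_u)g_u.$$

Therefore

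$$h(S_1)=\int_0^1f(S_t)\,dt+\sum_{u:\,t_u<1}c_u\left(\frac{\theta}{U_u}-1\right). \tag{5}$$

**The view from one element.** Fix $u$, and condition on all $U_v$ with $v\ne u$. Write $\mathbb E_u$ and $\mathbb P_u$ for expectation and probability over $U_u$ alone. Let $S'_t$ be the analogue of $S_t$ for the run on $V\setminus\{u\}$, and define

$$a(t)=\frac{\Delta(u\mid S'_t)}{c_u},\qquad b(t)=\frac{\Delta(u\mid S^*\cup S'_t)}{c_u},\qquad x(t)=\mathbb P_u[t_u<t].$$

The functions $a$ and $b$ do not depend on $U_u$. Both are non-increasing, and $0\le b\le a$.

**Lemma 2.** *Apart from finitely many values of $U_u$, the following hold.*

1. *If $t_u\ge t$, then $S_t=S'_t$.*
2. *If $t_u<\infty$, then $u$ is inserted into the set $S'_{t_u}$. In particular, $a(t_u)>1$ and $t_u\,a(t_u)=\theta/U_u$.*
3. *The time $t_u$ is non-increasing in $U_u$, and strictly decreasing where it is finite.*

*Moreover, for every $t>0$,*

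$$a(t)>1\quad\Longrightarrow\quad(1-x(t))\,a(t)\le\theta/t. \tag{6}$$

By part 1,

$$\mathbb E_u[\Delta(u\mid S_t)]=c_u(1-x(t))a(t),\qquad \mathbb E_u[\Delta(u\mid S^*\cup S_t)]=c_u(1-x(t))b(t). \tag{7}$$

Let $\xi=1-x(1)$. It is positive, because a small enough $U_u$ forces $t_u\ge1$. By part 3, the event $t_u<1$ coincides almost surely with $U_u>\xi$. Hence

$$R_u:=\mathbb E_u\!\left[\left(\frac\theta{U_u}-1\right)\mathbf 1\{t_u<1\}\right]=\theta\ln\frac1\xi-1+\xi. \tag{8}$$

We bound the integral in Eq. (5) in two parts.

**Part 1: $t\le\theta$.** Here $(1-x(t))a(t)\le\theta/t$ always holds. It follows from Eq. (6) if $a(t)>1$, and from $\theta/t\ge1$ otherwise.

For every $T\subseteq V$, monotonicity and submodularity give $f(S_t)\ge f(T)-\sum_{u\in T}\Delta(u\mid S_t)$. By Eq. (7), we obtain $\mathbb E[f(S_t)]\ge\mathrm{OPT}(\theta/t)$. Substituting $\rho=\theta/t$ gives

$$\int_0^\theta\mathbb E[f(S_t)]\,dt\ \ge\ \theta\int_1^\infty\frac{\mathrm{OPT}(\rho)}{\rho^2}\,d\rho=\theta(P-L). \tag{9}$$

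**Part 2: $\theta<t\le1$.** Let $O_t=S^*\cup S_t$. If $u\notin S^*$ is inserted into the set $S$, put $g_u^*=\Delta(u\mid S^*\cup S)$. Then

$$f(S_t)\ \ge\ f(O_t)-\sum_{u\in S^*}\Delta(u\mid S_t), \tag{10}$$

$$f(O_t)\ =\ f(S^*)+\sum_{u\notin S^*:\,t_u<t}g_u^*, \tag{11}$$

$$f(O_t)\ \ge\ f(V)-\sum_{u\notin S^*}\Delta(u\mid O_t). \tag{12}$$

In Eq. (10), write $f(O_t)=(1+\ln t)f(O_t)+\ln\frac1t\cdot f(O_t)$. Apply the identity (11) to the first term, whose coefficient may be negative. Apply the inequality (12) to the second, whose coefficient is non-negative. For $s\in[0,1]$, define

$$\omega(s)=\int_{\bar s}^1(1+\ln t)\,dt=\bar s\ln\frac1{\bar s}\ \ge 0,\qquad\text{where }\bar s=\max\{s,\theta\}.$$

Integrating over $t$ gives

$$\begin{aligned}\int_\theta^1f(S_t)\,dt\ \ge\ &\theta\ln\tfrac1\theta\cdot f(S^*)+\lambda f(V)-\sum_{u\in S^*}\int_\theta^1\Delta(u\mid S_t)\,dt\\&+\sum_{u\notin S^*:\,t_u<1}\omega(t_u)g_u^*-\sum_{u\notin S^*}\int_\theta^1\ln\tfrac1t\cdot\Delta(u\mid O_t)\,dt.\end{aligned} \tag{13}$$

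**Combining the parts.** By part 2 of Lemma 2, $g_u^*=c_ub(t_u)$ almost surely. Take expectations in Eq. (5), and use Eq. (7), (8), (9) and (13). This yields

$$\mathbb E[h(S_1)]\ \ge\ \theta(P-L)+\theta\ln\tfrac1\theta\cdot f(S^*)+\lambda f(V)+\sum_{u\in V}c_u\,\mathbb E[W_u], \tag{14}$$

where

$$W_u=\begin{cases}R_u-\displaystyle\int_\theta^1(1-x(t))\,a(t)\,dt,&u\in S^*,\\[3mm]R_u+\mathbb E_u\big[\omega(t_u)b(t_u)\mathbf 1\{t_u<1\}\big]-\displaystyle\int_\theta^1\ln\tfrac1t\,(1-x(t))\,b(t)\,dt,&u\notin S^*.\end{cases}$$

The next two lemmas hold for every value of the other elements' random numbers.

**Lemma 3.** *If $u\in S^*$, then $W_u\ge-(1-\theta)$.*

**Lemma 4.** *If $u\notin S^*$, then $W_u\ge-\lambda$.*

Since $1-\theta=\theta\ln\frac1\theta+\lambda$, the last sum in Eq. (14) is at least

$$-\theta\ln\tfrac1\theta\cdot c(S^*)-\lambda\,c(V).$$

This establishes Eq. (4), and hence Theorem 1. □

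### 3.3 Tightness of Approximation

Let $\kappa=\min\{c(S^*),D\}$, and define

$$\Gamma=P-D\left(1-\left(1+\frac P\kappa\right)^{-\kappa/D}\right),$$

with $\Gamma=P$ if $\kappa=0$. For $\kappa=c(S^*)>0$ this is the bound of Corollary 1. For $\kappa=D>0$ it is the bound of Eq. (3).

**Theorem 2.** *(a) On every instance, the better of the outputs of ROI-Ranking and randomized Double-Greedy has expected profit at least $\Gamma$. ROI-Ranking alone suffices when $D\ge c(S^*)$.*

*(b) Prescribe values for $f(S^*),c(S^*),f(V),c(V)$ such that $f(V)\ge f(S^*)>c(S^*)>0$ and $D>0$, and compute $\Gamma$ from them. For every $\epsilon>0$ there is $\eta>0$ such that the following holds for infinitely many $n$. Every randomized algorithm making at most $e^{\eta n}$ value queries has expected profit at most $\Gamma+\epsilon$ on some $n$-element instance whose four values are within $\epsilon$ of the prescribed ones, for every choice of optimal solution.*

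Theorem 1 uses the whole function $\mathrm{OPT}(\cdot)$, and it is tight in this finer sense too. If $f(\emptyset)=0$, then $\mathrm{OPT}$ is convex, piecewise linear and eventually zero. On $[1,\infty)$ it therefore has the form

$$\pi(\rho)=\sum_{i=1}^k(m_i-\rho\kappa_i)^+,\qquad m_i>\kappa_i>0.$$

The corresponding values are $P=\sum_i(m_i-\kappa_i)$ and $L=\sum_i\kappa_i\ln(m_i/\kappa_i)$.

**Theorem 3.** *Fix such a function $\pi$ with $k\ge1$, and a number $D\ge L/\min_i\ln(m_i/\kappa_i)$. For every $\epsilon>0$ there is $\eta>0$ such that the following holds for infinitely many $n$. Every randomized algorithm making at most $e^{\eta n}$ value queries has expected profit at most $P-\Lambda(L,D)+\epsilon$ on some $n$-element instance with*

$$\sup_{\rho\ge1}|\mathrm{OPT}(\rho)-\pi(\rho)|\le\epsilon\qquad\text{and}\qquad|h(V)-(P-D)|\le\epsilon.$$

## 4 PROFIT MAXIMIZATION

### 4.1 Problem Definition

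Let $V$ be the nodes of a social network, and let $f(S)$ be the expected number of nodes that $S$ activates under the independent cascade model. This function is monotone and submodular [14], but has to be estimated. Borgs et al. [3] give a polynomial-time sampler of random *reverse reachable* sets $R$ such that $f(S)=n\,\mathbb P[R\cap S\ne\emptyset]$ for all $S$.

### 4.2 Our Algorithm and Its Analysis

Given $\epsilon,\delta\in(0,1)$, draw $M=\lceil 2\epsilon^{-2}((n+1)\ln2+\ln\delta^{-1})\rceil$ independent reverse reachable sets. Let $\hat f(S)$ be $n$ times the fraction of them that meet $S$. Run ROI-Ranking on the coverage function $\hat f$.

**Theorem 4.** *With probability at least $1-\delta$ over the samples, the output satisfies $\mathbb E[h(S^\circ)]\ge P-\Lambda(L,D)-\epsilon n$, where the expectation is over the numbers $U_u$.*

*Proof.* By Hoeffding's inequality [11] and a union bound, with probability at least $1-\delta$ we have $|\hat f(S)-f(S)|\le\epsilon n/2$ for all $S$. In that event, replacing $\hat f$ by $f$ changes each of $h(S^\circ)$, $P$, $h(V)$ and $P-L=\int_1^\infty\mathrm{OPT}(\rho)\rho^{-2}d\rho$ by at most $\epsilon n/2$. The bound in Eq. (4) is a convex combination of the last three. Hence Eq. (4) holds for $f$ with error at most $\epsilon n$, and we choose $\theta$ as before. □

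We have not optimized the sample size, and we report no experiments.

## 5 OTHER RELATED WORK

Sviridenko et al. [16] began the study of submodular plus linear objectives under matroid constraints. Feldman [8] introduced time-varying weights for them, an idea that the weights in Section 3.2 also follow. Zhu et al. [18] approximate the guarantee of ROI-Greedy in nearly linear time and extend it to weakly submodular functions. Bodek and Feldman [2] and Qi [15] treat non-monotone $f$. Chen and Kuhnle [5] give ratios in terms of a generalized curvature, which is a different parameter from ours.

The closest precedent for an improvement that depends on the ground set is the measured continuous greedy algorithm of Feldman et al. [9]. It beats $1-1/e$ when a budget covers a constant fraction of the total cost. Combined with a guess of $c(S^*)$, that method leads to an expression like Corollary 1, with an additive error and with $c(V\setminus S^*)$ in place of $D$. Since $c(V\setminus S^*)=D+f(V)-f(S^*)$ can be arbitrarily larger than $D$, this gives neither Corollary 2 nor Theorem 2(a).

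Our lower bounds use Vondrák's symmetry-gap method [17], with an explicit smoothing. When $D/\kappa$ is an integer, the symmetric value of one of our hard blocks already appears in the proof of [2, Lemma 3.3], which then lets that integer tend to infinity.

## 6 CONCLUSIONS

Perturbing the order of ROI-Greedy reduces its logarithmic loss to $D(1-e^{-L/D})$ in expectation, with the same query bound. Together with Double-Greedy, this settles the value-oracle approximability of USM-MC in terms of $f(S^*)$, $c(S^*)$, $f(V)$ and $c(V)$. We leave open whether Theorem 1 can be attained deterministically. We also leave open the best guarantee for a given function $\mathrm{OPT}(\cdot)$ when $D$ is below the threshold of Theorem 3.

## APPENDIX

**Proof of Lemma 1.** We have $P-L=\int_1^\infty\mathrm{OPT}(\rho)\rho^{-2}d\rho$. The sets $T$ and $\emptyset$ give $\mathrm{OPT}(\rho)\ge(f(T)-\rho c(T))^+$.

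By submodularity and $f(\emptyset)\ge0$, the set $T_\rho=\{u\in T:m_u>\rho c_u\}$ has value at least $\sum_{u\in T_\rho}m_u$. Hence $\mathrm{OPT}(\rho)\ge\sum_{u\in T}(m_u-\rho c_u)^+$. Integrating the two bounds proves the lemma. □

**Proof of Lemma 2.** Suppose that the run without $u$ makes $k$ insertions, with scores $\sigma_1\ge\dots\ge\sigma_k>0$. Put $\sigma_{k+1}=0$. Let $A_j$ consist of its first $j$ elements, and let $a_j=\Delta(u\mid A_j)/c_u$, so that $a_0\ge\dots\ge a_k$. Exclude the finitely many values of $U_u$ for which $U_ua_j=\sigma_i$ for some $j$ and some $i\le k$.

The two runs agree until $u$ is inserted. Thus $u$ is inserted into $A_j$, where $j$ is the least index with

$$a_j>1\quad\text{and}\quad U_ua_j>\sigma_{j+1}. \tag{15}$$

If no such index exists, the runs are identical and $t_u=\infty$.

If $j\ge1$, then $a_{j-1}>1$, so the minimality of $j$ gives $\sigma_j>U_ua_{j-1}\ge U_ua_j$. Hence $A_j$ consists exactly of the insertions in the run without $u$ whose scores exceed that of $u$. In other words $A_j=S'_{t_u}$, which is part 2.

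If $t\le t_u<\infty$, all insertions with score above $\theta/t$, in either run, lie in the common prefix $A_j$. This gives part 1.

Increasing $U_u$ preserves Eq. (15). It can therefore only decrease $j$, and it strictly increases the score $U_ua_j$. This gives part 3.

Finally, suppose that $a(t)>1$ and $U_ua(t)>\theta/t$. Write $S'_t=A_i$. Then $\sigma_{i+1}\le\theta/t<U_ua_i$, so $i$ satisfies Eq. (15). Thus $j\le i$ and $U_ua_j>\theta/t$, which means $t_u<t$. It follows that $1-x(t)\le\theta/(t\,a(t))$, which is Eq. (6). □

**Proof of Lemma 3.** Let

$$\tau=\sup\big(\{\theta\}\cup\{t\in(\theta,1]:a(t)>1\}\big).$$

On $(\theta,\tau)$ we have $a>1$, so Eq. (6) applies. On $(\tau,1]$ we have $a\le1$. By part 2 of Lemma 2, $u$ is almost surely not inserted at those times, so $1-x(t)=\xi$ there. Hence

$$\int_\theta^1(1-x(t))a(t)\,dt\le\theta\ln\frac\tau\theta+(1-\tau)\xi.$$

With $z=\tau\xi/\theta$, Eq. (8) gives $W_u+1-\theta\ge\theta(z-1-\ln z)\ge0$. □

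**Proof of Lemma 4.** Define $\tau$ as in the previous proof. We decompose $b$ into horizontal layers. For $s\in[0,1]$, let

$$J(s)=\mathbb E_u\big[\omega(t_u)\mathbf 1\{t_u<s\}\big]-\int_\theta^{\max\{s,\theta\}}\ln\tfrac1t\,(1-x(t))\,dt.$$

For $\beta\ge0$, let $s_\beta=\sup\{t\in(0,1]:b(t)>\beta\}$, with $s_\beta=0$ if the set is empty. The function $b$ is bounded, non-negative and non-increasing. By part 3 of Lemma 2, $t_u$ takes each finite value with probability zero. Therefore

$$W_u=R_u+\int_0^\infty J(s_\beta)\,d\beta. \tag{16}$$

*Step 1: $J\ge0$ on $[0,\tau]$.* For $s\le\theta$ this holds because $\omega\ge0$. For $s>\theta$ and $t_u<s$, we have

$$\omega(t_u)=\omega(s)+\int_{\max\{t_u,\theta\}}^s(1+\ln t)\,dt.$$

Taking expectations and substituting into the definition of $J$ gives

$$J(s)=s\ln\tfrac1s\cdot x(s)+\int_\theta^s\big(x(t)+\ln t\big)\,dt\qquad(\theta<s\le1). \tag{17}$$

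Suppose that $\theta<s\le\tau$. By Eq. (6), $x(t)\ge1-\theta/t$ on $(\theta,s)$. Since $x$ is non-decreasing, this also holds at $t=s$. Hence

$$J(s)\ \ge\ -(s-\theta)\ln s+\Big[(t-\theta)\ln t\Big]_{t=\theta}^{t=s}=0.$$

*Step 2: bounding the layers.* Almost surely $t_u\notin[\tau,1)$. So the first term of $J$ is constant on $[\tau,1]$, and $J$ is non-increasing there. With Step 1, this gives $J(s)\ge\min\{0,J(1)\}$ for every $s$.

If $\beta\ge1$, then $b\le a$ implies $s_\beta\le\tau$, and so $J(s_\beta)\ge0$. Only the layers with $\beta<1$ can be negative. By Eq. (16),

$$W_u\ \ge\ R_u+\min\{0,J(1)\}.$$

*Step 3: the two possible values.* With $z=\xi/\theta$, Eq. (8) gives

$$R_u+\lambda=\theta(z-1-\ln z)\ge0.$$

By Eq. (17), $J(1)=\int_\theta^1x(t)\,dt-\lambda$. Consequently,

$$R_u+J(1)+\lambda=\mathbb E_u\left[\left(\frac\theta{U_u}-\max\{t_u,\theta\}\right)\mathbf 1\{t_u<1\}\right].$$

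This is non-negative, because $\theta/U_u\ge\theta$ and $\theta/U_u=t_u\,a(t_u)\ge t_u$. In both cases $W_u\ge-\lambda$. □

**Proof of Eq. (3), following [4, 15].** Double-Greedy maintains $X\subseteq Y$, initially $\emptyset$ and $V$. For each element $u$ in turn, let

$$A=h(X\cup\{u\})-h(X),\qquad B=h(Y\setminus\{u\})-h(Y).$$

Submodularity gives $A+B\ge0$. The algorithm adds $u$ to $X$ with probability $A^+/(A^++B^+)$, read as 1 if the denominator vanishes. Otherwise it removes $u$ from $Y$.

Let $O=(S^*\cup X)\cap Y$. For $q\in[0,1]$, consider the potential

$$(1-q)^2h(X)+2q(1-q)h(O)+q^2h(Y).$$

The set $O$ changes only if $u\notin S^*$ is added or $u\in S^*$ is removed. By submodularity, $h(O)$ then changes by at least $-B$ or $-A$, respectively.

If $B\le0$ or $A\le0$, no term of the potential decreases. If $A,B>0$, its expected change is at least $((1-q)A-qB)^2/(A+B)\ge0$.

At the end $X=O=Y$. Since $h(\emptyset)\ge0$, the expected profit is at least $2q(1-q)P+q^2(P-D)$. Taking $q=P/(P+D)$ proves Eq. (3). □

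Both lower bounds rest on the following construction.

**Lemma 5.** *For $i=1,\dots,k$, let $m_i>\kappa_i>0$, and let $D_i$ be such that $d_i=D_i/\kappa_i$ is rational and at least 1. Let $\gamma\in(0,1/2)$. For infinitely many $N$, there is a random instance on disjoint blocks $V_1,\dots,V_k$ of size $N$, with fixed costs and $f(S)=\sum_if_i(S\cap V_i)$, that has the following properties.*

1. *$c(V_i)=\kappa_i+D_i$, and $f_i(S)\le m_i\min\{1,c(S)/\kappa_i\}$ for all $S\subseteq V_i$.*
2. *Some $T_i\subseteq V_i$ has $c(T_i)=\kappa_i$ and $f_i(T_i)\ge(1-2\gamma)m_i$.*
3. *There is a fixed non-negative monotone submodular function $f_0$ such that, for each fixed $S$,*

$$\mathbb P[f(S)\ne f_0(S)]\le\sum_i\exp\left(-\frac{\gamma^4N}{2(1+d_i)}\right),$$

$$f_0(S)-c(S)\ \le\ Z:=\sum_i\left(m_i-\kappa_i-D_i\left(1-(\kappa_i/m_i)^{1/d_i}\right)\right).$$

*Proof.* We describe one block and drop its index. Choose $N$ so that $N/(1+d)$ is an integer for every block. Each element costs $(\kappa+D)/N$. Let $T$ be a uniformly random subset of the block of size $N/(1+d)$, so that $c(T)=\kappa$.

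For a subset $S$ of the block, put

$$x=\frac{|S\cap T|}{|T|},\qquad z=\frac{|S\setminus T|}{N-|T|},\qquad p=\frac{|S|}N=\frac{x+dz}{1+d}.$$

Then $c(S)=\kappa(x+dz)$. Let $A=1-(1-\gamma)x$ and $B=1-(1-\gamma)z$, which lie in $[\gamma,1]$, and let $\nu=1-\gamma/(1+d)$. The value of $S$ is $m(1-H(A,B))$, where

$$H(A,B)=\begin{cases}\left(\dfrac{A+dB}{1+d}\right)^{1+d},&A\ge(1-\gamma)B,\\[3mm]\nu^dB^d\left(A+\dfrac{\gamma dB}{1+d}\right),&A<(1-\gamma)B.\end{cases}$$

The gradients of the two pieces are

$$\left(\frac{A+dB}{1+d}\right)^d(1,\ d)\qquad\text{and}\qquad\nu^d\left(B^d,\ dAB^{d-1}+\gamma dB^d\right).$$

On the line $A=(1-\gamma)B$, both pieces have value $(\nu B)^{1+d}$ and gradient $(\nu B)^d(1,d)$. Thus $H$ is continuously differentiable. Since $d\ge1$, both partial derivatives are non-negative and non-decreasing in both variables.

Inserting an element lowers $A$ or $B$ by a fixed step. Its gain is $m$ times the integral of a partial derivative over that step. Hence the block function is monotone and submodular. It vanishes at $\emptyset$, because $H(1,1)=1$.

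We have $H\ge0$, and the partial derivatives are at most $1$ and $d$. So $1-H\le\min\{1,x+dz\}$, which is property 1. Property 2 follows from $H(\gamma,1)\le2\gamma$.

For property 3, let the block contribute

$$m\left(1-(1-(1-\gamma)p)^{1+d}\right)$$

to $f_0$. This is increasing and concave in $|S|$. It equals the true value whenever $x-z\le\gamma^2$, because then $A\ge B-\gamma^2\ge(1-\gamma)B$.

Since $x-p=\frac d{1+d}(x-z)$, the event $x-z>\gamma^2$ implies $x-p>\gamma^2/2$. For fixed $S$, the variable $x$ is the mean of $N/(1+d)$ samples drawn without replacement from a 0–1 population of mean $p$. Hoeffding's inequality [11] bounds the probability of this event by $\exp(-\gamma^4N/(2(1+d)))$.

Finally, the block contributes at most

$$m\left(1-(1-p)^{1+d}\right)-(1+d)\kappa p$$

to $f_0-c$. This concave function of $p$ is maximized where $(1-p)^d=\kappa/m$. Its value there is $m-\kappa-D(1-(\kappa/m)^{1/d})$. □

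**Consequence of Lemma 5.** Take an algorithm that makes at most $e^{\eta n}$ queries, and count its output as one more query. Fix its random bits and run it on $f_0$. If $\eta>0$ is small enough, a union bound shows that $f$ agrees with $f_0$ on all these queries with probability $1-o(1)$.

In that event, the algorithm returns the same set on $f$, with profit at most $Z$. Otherwise its profit is at most $\sum_im_i$. Averaging over the random bits and the instance, we conclude that on some instance its expected profit is at most $Z+o(1)$.

**Proof of Theorem 2.** For (a), suppose first that $\kappa=0$. Then either $\emptyset$ is optimal, in which case $L=0$, or $D=0$. In both cases Theorem 1 gives profit $P$. If $\kappa>0$, use Corollary 1 when $D\ge c(S^*)$, and Eq. (3) otherwise.

For (b), denote the prescribed values by $f^*,c^*,f_V,c_V$. Apply Lemma 5 with one block, taking $m_1=P+\kappa$, $\kappa_1=\kappa$ and $D_1=D$. If $D/\kappa$ is irrational, increase $D_1$ by an arbitrarily small amount. Then $Z$ is arbitrarily close to $\Gamma$.

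Add two elements that contribute additively to both $f$ and $f_0$:

- $w_1$, with cost $c^*-\kappa+\gamma$ and value $c^*-\kappa+2\gamma$;
- $w_2$, with cost $f_V-f^*+\gamma$ and value $f_V-f^*$.

They raise the profit of any set by at most $\gamma$. The argument above therefore bounds the expected profit by $Z+\gamma+o(1)$ on some instance.

It remains to check the four values. Every optimal solution contains $w_1$ and omits $w_2$. Let $S$ be its part in the block, and put $y=c(S)/\kappa$. By properties 1 and 2,

$$P-2\gamma m_1\ \le\ f_1(S)-c(S)\ \le\ m_1\min\{1,y\}-\kappa y\ \le\ P-\min\{P,\kappa\}\,|y-1|.$$

As $\gamma\to0$, we get $c(S)\to\kappa$ and $f_1(S)\to P+\kappa$, uniformly over the instances. So the cost and value of every optimal solution tend to $c^*$ and $f^*$.

Moreover $f_1(V_1)\to m_1$, so $f(V)\to f_V$. The total cost tends to $c^*+D+f_V-f^*=c_V$. Choosing $\gamma$ and $D_1-D$ small, and then $N$ large, proves (b). □

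**Proof of Theorem 3.** Put $D_i=D\kappa_i\ln(m_i/\kappa_i)/L$. Then $\sum_iD_i=D$, and the assumption on $D$ gives $D_i\ge\kappa_i$. For every $i$,

$$(\kappa_i/m_i)^{\kappa_i/D_i}=e^{-L/D},$$

so $Z=P-\Lambda(L,D)$. Increasing the $D_i$ slightly makes the ratios $D_i/\kappa_i$ rational, while changing $Z$ and $\sum_iD_i$ arbitrarily little.

Apply Lemma 5. Properties 1 and 2 give, for all $\rho\ge1$,

$$\pi(\rho)-2\gamma\sum_im_i\ \le\ \mathrm{OPT}(\rho)\ \le\ \pi(\rho).$$

They also show that $h(V)$ is within $2\gamma\sum_im_i$ of $P-\sum_iD_i$. Taking $\gamma$ small and using the consequence of Lemma 5 completes the proof. □
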